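# Certifying Local and Global Minimality in Stochastic Weakly-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A small Moreau gradient does not show that a point is a minimizer, even locally. We study the cost of certifying that a point minimizes a $\rho$-weakly convex function to accuracy $\varepsilon$ over a compact convex region of $\mathbb R^d$. The algorithm sees stochastic subgradients and knows only the region, $\rho$, and a second-moment bound. We introduce MEX, a random walk whose certificate is valid with high probability for every such function. Its expected cost is a polynomial in $d$, $1/\varepsilon$ and the problem scales, multiplied by a volume ratio $W$ of the Moreau envelope. No further factor is exponential in $d$, and $W$ need not be known. Repeating the procedure finds a global $\varepsilon$-minimizer.

On a small ball around a nondegenerate minimizer with Hessian $H$, we have $W=O(\det(I+\rho H^{-1})^{1/2})$. For small $\varepsilon$, and with some slack in the gradient bound, every valid randomized method needs this many queries up to constants, even with exact values and subgradients. Under the same provisos, we determine the worst-case cost of certifying a unique minimizer, up to polynomial factors, for growth conditions with any KL exponent in $[1/2,1)$.

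## 1 Introduction

Stochastic subgradient methods drive the Moreau gradient of a weakly-convex objective to zero (Davis and Drusvyatskiy, 2019). Kurdyka–Łojasiewicz (KL) geometry accelerates this convergence and turns it into convergence of the objective gap (Elhishi et al., 2026). Nguyen, Nguyen and Huynh (2026) adapt to an unknown KL description by certifying the stationarity of several candidates with the oracle that produced them.

Their certificate needs no KL assumption. Reading it as a statement about optimality does need one, and their method leaves the description untested. We ask what it costs to certify minimality itself, without trusting any geometric description.

The worst case has been understood since Nemirovski and Yudin (1983): it requires exponentially many queries in the dimension. That leaves open the cost on a given landscape. Covering and branch-and-bound analyses give instance-dependent answers, but with constants exponential in $d$. Such bounds cannot separate the landscapes that are certifiable in polynomial time from those that are not.

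We introduce *MEX*, certification by Moreau excursions. It runs a reversible random walk on balls that might contain a better point. If a sufficiently better point exists, each excursion finds an improvement with inverse-polynomial probability, whatever the rest of the landscape looks like. The rest of the landscape controls only how long an excursion lasts. Polynomially many unsuccessful excursions therefore form a certificate.

**Contributions.** The region is compact and convex, and the weak-convexity modulus and oracle moment bound are known.

1. **A certificate with polynomial overhead.** MEX either certifies a candidate or improves it. In expectation it solves $\widetilde O(d^2W)$ convex subproblems, where $W$ is the volume ratio in (1). Each subproblem takes polynomially many stochastic subgradients and no function values. An outer loop gives certified global optimization.

2. **The cost of a nondegenerate minimum.** On a small ball around any minimizer with Hessian $H\succ0$, the cost is
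$$
\det(I+\rho H^{-1})^{1/2}
$$
up to polynomial factors. The lower bound holds for that particular function and every valid randomized algorithm. It requires small $\varepsilon$ and slack in the gradient bound.

3. **A transition at KL exponent $1/2$.** Suppose $f-f^\star\ge\mu\|x-x^\star\|^{1/(1-\theta)}$. For $\theta<1/2$, certification has polynomial cost on a ball of explicit radius. Under the provisos above, the worst-case cost up to polynomial factors is $(1+\rho/(2\mu))^{d/2}$ at $\theta=1/2$. For $\theta>1/2$ it is $(1+C\varepsilon^{1-2\theta})^{d/2}$, with the same explicit $C$ in both bounds.

We also certify the existence of an exact local minimizer near a sufficiently accurate candidate, when the objective grows quadratically.

## 2 Related Work and Positioning

**Weak convexity and observable guarantees.** Li and Pan (2026) study the optimal oracle complexity of Moreau stationarity. Nguyen et al. (2026) certify it by solving a proximal subproblem with fresh samples and taking a median. Our subproblem routine follows that pattern. Aolaritei and Jordan (2025) give stopping rules that control the gap for convex objectives and stationarity for smooth nonconvex ones. Jiang, Tang and Zhang (2026) use certificates to adapt to unknown growth in convex optimization. These results do not certify minimality of a nonconvex objective. Deciding local minimality is computationally hard in general (Murty and Kabadi, 1987).

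**Certified global optimization.** The closest result is that of Bachoc, Cesari and Gerchinovitz (2021). They characterize certified Lipschitz optimization by the integral of $(f-f^\star+\varepsilon)^{-d}$, up to factors exponential in $d$ and a logarithm. Our quantity $W$ is a weakly-convex counterpart, and Theorem 6(a) is a packing bound in their spirit.

Parabolic minorants and convexification by a quadratic are classical (Breiman and Cutler, 1993; Androulakis et al., 1995). Wechsung et al. (2014) estimate how the number of branch-and-bound boxes near a minimizer depends on its Hessian. Hiding a direction in a spherical cap, as in our last lower bound, is familiar from approximating the radius of a convex body (Brieden et al., 2001).

**Random walks.** MEX is a form of simulated tempering (Marinari and Parisi, 1992), and it resembles the walk on a search tree of Sinclair and Jerrum (1989). The analysis uses Kac's return-time formula and the random-path bound on effective resistance (Kac, 1947; Lyons and Peres, 2016). Bounding search time by volume times resistance goes back to Aleliunas et al. (1979) and Chandra et al. (1989). Noisy acceptance preserves reversibility for the same reason as in pseudo-marginal sampling (Andrieu and Roberts, 2009). We prove the versions that we need.

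**Positioning of MEX.** The new observation is that any better point creates a cone in the space of proximal centers and radii. With a suitable weighting, this cone has resistance only $\widetilde O(d)$. To our knowledge, this gives the first certificate for general weakly-convex functions whose cost is within polynomial factors of optimal near every nondegenerate minimizer.

## 3 Setting and Why Certifying Minimality Is Nontrivial

Let $X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter at most $R$. It is the region over which minimality is asserted, and may be a neighborhood of the candidate or the whole feasible set. Balls $B(x,r)$ are closed and Euclidean.

The objective $f:X\to\mathbb R$ has a measurable oracle $G(x,\xi)$ with mean $\bar G(x)$. Each call uses a fresh $\xi$. For known $\rho,L>0$ and all $x,y\in X$,
$$
f(y)\ge P_x(y):=f(x)+\langle\bar G(x),y-x\rangle-\tfrac\rho2\|y-x\|^2,
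\qquad
\mathbb E\|G(x,\xi)\|^2\le L^2. \tag{O}
$$
Thus $f$ is $\rho$-weakly convex and $L$-Lipschitz. An *exact oracle* returns the pair $(f(x),\bar G(x))$.

Write $f^\star=\min_Xf$. A point $x$ is *$\varepsilon$-minimal* if $f(x)<f^\star+\varepsilon$. We take $\delta\in(0,1/2)$ and $0<\varepsilon\le\rho R^2$. Larger tolerances can be reached with a single convex subproblem.

**Envelope volume.** For a continuous $h:X\to(0,\infty)$ and $v\in\mathbb R^d$, define
$$
\mathsf r_h(v)^2=\min_{x\in X}\Big\{\frac{2h(x)}\rho+\|x-v\|^2\Big\},
\qquad
W[h]=\sup_{r>0}\frac{\operatorname{vol}\{v:\mathsf r_h(v)\le r\}}{\operatorname{vol}B(0,r)}. \tag{1}
$$
Up to scaling, $\mathsf r_h^2$ is the Moreau envelope of $h$ with parameter $1/\rho$. When $h=f-f^\star+\varepsilon$, its value at $v$ shows that no point at distance less than $\mathsf r_h(v)$ from $v$ has value $f^\star-\varepsilon$ or less. For $H\succ0$, put
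$$
\mathcal D(H)=\det(I+\rho H^{-1})^{1/2}.
$$

### 3.1 Why certification is nontrivial

There are three difficulties. First, weak convexity permits narrow valleys. A function can agree with a positive definite quadratic outside a cone of exponentially small measure and still decrease along the axis of that cone.

Second, a constant-factor loss in any radius becomes an exponential loss in volume. This rules out the usual use of nets, dyadic scales and box partitions.

Third, the algorithm does not know how large the relevant part of the landscape is. A mixing-time bound that depends on this size would not tell it when to stop.

## 4 MEX

Fix a candidate $\hat x\in X$, and set
$$
N=2\Big\lceil d\log\frac{e\,d^2\rho R^2}{\varepsilon}\Big\rceil,\qquad
\eta=\frac1{4d},\qquad
\gamma=\frac\varepsilon{8d},
$$
$$
K=\lceil1200N\log(2/\delta)\rceil,\qquad
\zeta=\frac{\delta e^{-N}}{2KN}.
$$

**States and proposals.** Level $k\in\{0,\dots,N\}$ has radius $r_k=dRe^{-k\eta}$ and states
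$$
E_k=\{(v,k):\|v-\hat x\|\le R+r_k\}.
$$
Let $E=\bigcup_kE_k$. Note that $N\ge2d$ and $r_N^2\le\varepsilon/\rho$.

Let $p_\downarrow=e^{1/4}/(1+e^{1/4})$ and let $\Xi$ be a standard Gaussian vector. From $(v,k)$, propose
$$
(v+\eta r_k\Xi,\;k+1)\ \text{ with probability }p_\downarrow,
\qquad
(v+\eta r_{k-1}\Xi,\;k-1)\ \text{ otherwise}.
$$

**Same-oracle test.** The function $\Psi_v(x)=f(x)+\frac\rho2\|x-v\|^2$ is convex on $X$. An *evaluation* at $v$ returns a point $x'\in X$ and a number $\widehat D$. It is *accurate* if
$$
\Psi_v(x')\le\min_X\Psi_v+\gamma,
\qquad
|\widehat D-(f(x')-f(\hat x))|\le\gamma. \tag{2}
$$
To test $(v,k)$, run a fresh evaluation that is accurate with probability at least $1-\zeta$. The outcome is:

- *improve*, if $\widehat D\le-2\gamma$;
- otherwise *accept*, if $\widehat D+\frac\rho2\|x'-v\|^2+\varepsilon-2\gamma\le\frac\rho2r_k^2$;
- otherwise *reject*.

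> **Algorithm 1: MEX, certification by Moreau excursions**
>
> **Input:** $\hat x,\varepsilon,\delta,\rho,L,X$. Perform the following excursion $K$ times.
>
> 1. Start at a uniformly random state of $E_0$.
> 2. Draw a proposal. If it is outside $E$, stay. If it is in $E_0$, move to it. Otherwise test it: move on *accept*, stay on *reject*, and halt with output $x'$ on *improve*.
> 3. If the current state is in $E_0$, end the excursion. Otherwise return to Step 2.
>
> If all $K$ excursions end, declare $\hat x$ to be $\varepsilon$-minimal.

**Global optimization.** Put $\varepsilon_j=\max\{\varepsilon,\rho R^2(1+1/d)^{-j}\}$, and let $J$ be the first index with $\varepsilon_J=\varepsilon$. Obtain an initial candidate from one evaluation at a point of $X$, with $\gamma=\rho R^2/8$.

In stage $j=1,\dots,J$, call MEX with tolerance $\varepsilon_j$ and replace the candidate by any improvement it returns. End the stage after a certificate or after eight improvements. Give each call, and the initial evaluation, failure probability $\delta'=\delta e^{-N}/(8J+1)$. Here $N$ is computed from the final tolerance $\varepsilon$.

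### 4.1 Proof-critical design choices

**Equal weight for all balls.** The bias $p_\downarrow$ makes the proposals reversible for the measure
$$
m(dv,k)=\frac{dv}{\operatorname{vol}B(0,r_k)}.
$$
A ball of radius $r_k$ has mass one at level $k$. A narrowing cone therefore has no bottleneck.

**Relative changes of order $1/d$.** Radii, tolerances and evaluation errors change lengths by factors $1+O(1/d)$. They change volumes only by constants.

**Counting returns.** MEX stops after a fixed number of excursions. It needs no estimate of $W$, and the walk need not mix.

## 5 Main Results

Assume the setting of Section 3 throughout. Constants in $O(\cdot)$ are absolute.

**Proposition 1 (Envelope evaluation).** *Each evaluation used by MEX or its outer loop can be implemented with*
$$
O\!\left(\frac{d^2(L+d\rho R)^2R^2}{\varepsilon^2}\,\big(N+\log(1/\delta)\big)^2\right)
$$
*stochastic subgradient calls. With an exact oracle, $O\big(d\log(e\,d(L+d\rho R)R/\varepsilon)\big)$ calls suffice.*

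**Lemma 2 (Envelope volume).**

1. *$W[h]\ge1$. If $h\ge\lambda h'$ with $\lambda\in(0,1]$, then $W[h]\le\lambda^{-d/2}W[h']$.*
2. *If $h(x)\ge\min_{i\le n}\frac12(x-c_i)^\top H_i(x-c_i)$ on $X$, with all $H_i\succ0$, then $W[h]\le\sum_i\mathcal D(H_i)$.*

Both statements are proved in Appendix A. The next lemma, proved in Appendix B, is the core of the analysis.

**Lemma 3 (Excursions).** *Let $a:E\to[0,1]$ be measurable, with $a=1$ on $E_0$. Consider an excursion of the walk that accepts a proposed state $z\in E$ with probability $a(z)$.*

1. *Its expected number of steps is at most $1+\frac12\int_{E\setminus E_0}a\,dm$.*
2. *Suppose there is $y\in X$ such that $a(v,k)\ge1/2$ whenever $\|v-y\|\le r_k$. Then it reaches level $N$ with probability at least $1/(1200N)$.*

**Theorem 4 (Same-oracle certification of minimality).** *For every instance and every candidate $\hat x$, MEX terminates almost surely. With probability at least $1-\delta$, it either correctly declares $\hat x$ to be $\varepsilon$-minimal or returns $x'$ with*
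$$
f(x')\le f(\hat x)-\varepsilon/(8d).
$$
*Its expected number of evaluations is at most*
$$
2KN\;W\big[(f-f(\hat x))_++\varepsilon\big].
$$
*If $f(\hat x)-f^\star<\varepsilon/(8d)$, it certifies $\hat x$ with probability at least $1-\delta$, and the expected number of evaluations is*
$$
O\big(N^2\log(2/\delta)\;W[f-f^\star+\varepsilon]\big).
$$

**Theorem 5 (Certified global optimization).** *On every instance, the outer loop returns an $\varepsilon$-minimal point with probability at least $1-\delta$. Its expected number of evaluations is*
$$
O\big(N^3(N+\log(1/\delta))\;W[\max\{f-f^\star,\varepsilon\}]\big).
$$

These theorems allow saddle points and spurious local minima. Their proofs are in Appendix C.

**Lower bounds.** Call a randomized algorithm *sound* if, on every instance with parameters $(X,\rho,L)$, it wrongly declares a point $\varepsilon$-minimal with probability at most $1/8$.

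**Theorem 6 (Instance-wise lower bounds).** *Let $f$ have an exact oracle with $\sup_X\|\bar G\|\le L-\rho R$. Suppose a sound algorithm, run on $f$, makes $\tau$ queries and declares some point $\varepsilon$-minimal with probability at least $7/8$. Let $x^\star$ minimize $f$.*

*(a) If $f$ also satisfies (O) with $\rho/2$ in place of $\rho$, then*
$$
\mathbb E\tau+1\ge\tfrac34\,4^{-d}\,W[f-f^\star+\varepsilon].
$$

*(b) Suppose $f(x)\le f^\star+\frac12(x-x^\star)^\top H(x-x^\star)$ on a ball $B(x^\star,\ell)\subseteq X$, where $H\succ0$. If $\varepsilon\le\rho\ell^2/(32\operatorname{tr}(I+\rho H^{-1}))$, then*
$$
\mathbb E\tau+1\ge\tfrac18\mathcal D(H).
$$

*(c) Suppose $f\le f^\star+\phi$ on $B(x^\star,t)$, and $X$ contains the concentric ball of squared radius $t^2+2(\phi+\varepsilon)/\rho$. Then*
$$
\mathbb E\tau+1\ge\tfrac34\Big(1+\frac{\rho t^2}{2(\phi+\varepsilon)}\Big)^{d/2}.
$$

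These bounds apply even to an algorithm designed for $f$. They also apply in the stochastic model, since a noiseless subgradient oracle satisfies (O). The proof is in Appendix D.

In the next two corollaries, *polynomial factors* means polynomial in $d$, $\log(1/\delta)$ and $(LR+\rho R^2)/\varepsilon$, with absolute degree. For an exact oracle, the last quantity is replaced by its logarithm. Lower bounds assume the hypotheses of Theorem 6, including $\sup_X\|\bar G\|\le L-\rho R$.

**Corollary 7 (Nondegenerate minima).** *Suppose*
$$
f(x)=f(x^\star)+\tfrac12(x-x^\star)^\top H(x-x^\star)+o(\|x-x^\star\|^2),\qquad H\succ0.
$$
*Let $X$ be a sufficiently small ball around $x^\star$. Then certifying $x^\star$, and finding an $\varepsilon$-minimal point, each cost at most $\mathcal D(H)$ times polynomial factors. For all sufficiently small $\varepsilon$, each requires $\mathbb E\tau+1\ge\mathcal D(H)/14$.*

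**Corollary 8 (KL transition).** *Suppose $f(x)-f^\star\ge\mu\|x-x^\star\|^p$ on $X$, where $\mu>0$ and $p\ge1$. Let $\theta=1-1/p$. Certifying $x^\star$ costs at most the following quantity times polynomial factors.*

| Exponent | Cost |
|---|---|
| $\theta<1/2$, with $R^{2-p}\le2\mu/(\rho d)$ | $1$ |
| $\theta=1/2$ | $\big(1+\frac{\rho}{2\mu}\big)^{d/2}$ |
| $\theta>1/2$ | $\Big(1+\frac{\rho}{p\,\mu^{2/p}}\big(\frac{p-2}{2\varepsilon}\big)^{2\theta-1}\Big)^{d/2}$ |

*In the last two rows, take $f=\mu\|x\|^p$ on a ball centered at $0$. For all sufficiently small $\varepsilon$, $\mathbb E\tau+1$ is at least one eighth of the displayed quantity.*

The growth hypothesis holds if the minimizer is unique and the envelope KL inequality of Nguyen et al. (2026) holds on all of $X$ with $\theta<1$. See Appendix E.

**Proposition 9 (Exact local minimizers).** *Let $X=B(\hat x,\ell)$ and $\lambda>0$. Run MEX on $f-\frac\lambda2\|\cdot-\hat x\|^2$, with modulus $\rho+\lambda$, moment bound $L+\lambda\ell$ and tolerance $\lambda\ell^2/2$.*

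1. *If $f$ has no local minimizer in the interior of $X$, MEX certifies with probability at most $\delta$.*
2. *Suppose $f(x)-f^\star\ge\frac12(x-x^\star)^\top H(x-x^\star)$ on $X$, with $H\succeq4d\lambda I$, and $f(\hat x)-f^\star<\lambda\ell^2/(32d)$. Then MEX certifies with probability at least $1-\delta$, using at most $3KN\mathcal D(H)$ evaluations in expectation.*
3. *Let $d\ge2$, $\mu>0$ and $L\ge(2\mu+\rho)\ell$. Consider any exact-oracle test that wrongly asserts an interior local minimizer with probability at most $1/8$ on every instance. If it asserts one for $\frac\mu2\|x-\hat x\|^2$ with probability at least $7/8$, then on that function $\mathbb E\tau\ge(1+\rho/\mu)^{(d-1)/2}$.*

**Scope.** The certificates are probabilistic and rely on correct values of $\rho$ and $L$. Growth conditions and Hessians enter only the cost bounds and the conditions for success. They are never needed for validity.

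## 6 Proof Ideas and Rate Comparison

Suppose $f(y)\le f(\hat x)-\varepsilon$. Using $y$ as a competitor in the proximal subproblem shows that an accurate test never rejects a ball containing $y$. These balls form a cone from level $0$ to level $N$, with unit mass at each level. We route a unit flow along the rays of this cone, adding a Gaussian perturbation at every second level. The flow has energy $O(N)$, so an excursion crosses the levels with probability $\Omega(1/N)$. Accepted states outside the cone cannot reduce this bound.

For the running time, the accepted states have mass $O(W)$ at each level. Kac's formula bounds the expected excursion length by $O(NW)$. Multiplying by the number of excursions gives Theorem 4.

For the lower bounds, we lower $f$ at a hidden point and keep every supporting parabola that is compatible with the change. A query detects the change only if its own parabola was removed. Each part of Theorem 6 chooses a distribution of the hidden point under which this is rare.

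The worst-case complexity has the form $(C\rho R^2/\varepsilon)^{d/2}$. By comparison,
$$
\mathcal D(H)\le\exp\big(\tfrac\rho2\operatorname{tr}H^{-1}\big).
$$
A nondegenerate minimum can therefore be certified with polynomially many queries whenever $\rho\operatorname{tr}H^{-1}=O(\log d)$. At $H=\rho I$, certification needs order $2^{d/2}$ queries, although stationarity has a dimension-free certificate.

The upper bound also covers landscapes with many basins. Suppose $f-f^\star\ge\frac{\rho d}2\operatorname{dist}(x,\mathcal M)^2$, where $\mathcal M$ is an unknown union of $n$ affine subspaces of dimension $k$. Then
$$
W[\max\{f-f^\star,\varepsilon\}]\le e\,n\,(1+\rho R^2/\varepsilon)^{k/2}, \tag{3}
$$
as shown in Appendix E. For fixed $k$, Theorem 5 gives certified global optimization at polynomial cost, however many local minima lie along $\mathcal M$.

## 7 Limitations and Conclusion

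The stochastic subgradient oracle can certify minimality of a weakly-convex function with no geometric description supplied. The cost is at most the envelope volume times a polynomial. Under the stated conditions, this is optimal up to polynomial factors at nondegenerate minima and for power growth with $\theta\ge1/2$.

The polynomial factors and numerical constants are not optimized, and we report no experiments. For a general landscape, our lower bound loses a factor $4^d$ and needs slack in $\rho$. We do not claim that $W$ gives the cost of every instance up to polynomial factors. The optimal power of $1/\varepsilon$ in the stochastic overhead is also left open.

## References

- R. Aleliunas, R. Karp, R. Lipton, L. Lovász and C. Rackoff (1979). Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*.
- C. Andrieu and G. Roberts (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics* 37.
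- I. Androulakis, C. Maranas and C. Floudas (1995). αBB: a global optimization method for general constrained nonconvex problems. *Journal of Global Optimization* 7.
- L. Aolaritei and M. I. Jordan (2025). Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123.
- F. Bachoc, T. Cesari and S. Gerchinovitz (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*.
- L. Breiman and A. Cutler (1993). A deterministic algorithm for global optimization. *Mathematical Programming* 58.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48.
- S. Bubeck (2015). Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning* 8.
- A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky and P. Tiwari (1989). The electrical resistance of a graph captures its commute and cover times. *STOC*.
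- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29.
- A. Elhishi, C. Roux and A. d'Aspremont (2026). Restart and adaptive acceleration in stochastic gradient methods. arXiv:2606.21354.
- L. Jiang, K. Tang and Z. Zhang (2026). Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.
- M. Kac (1947). On the notion of recurrence in discrete stochastic processes. *Bulletin of the AMS* 53.
- J. Li and S. Pan (2026). Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
- R. Lyons and Y. Peres (2016). *Probability on Trees and Networks*. Cambridge University Press.
- E. Marinari and G. Parisi (1992). Simulated tempering: a new Monte Carlo scheme. *Europhysics Letters* 19.
- K. Murty and S. Kabadi (1987). Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming* 39.
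- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- B. T. Nguyen, K. D. Nguyen and B. T. Huynh (2026). Adaptive restart under unknown KL geometry in stochastic weakly-convex optimization. arXiv preprint, October 2026.
- A. Sinclair and M. Jerrum (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* 82.
- A. Wechsung, S. Schaber and P. Barton (2014). The cluster problem revisited. *Journal of Global Optimization* 58.

# Supplementary Analysis

## A Envelope Evaluation and Envelope Volume

### A.1 Proof of Proposition 1

Every tested center satisfies $\|v-\hat x\|\le(d+1)R$. Hence $G(x,\xi)+\rho(x-v)$ is a stochastic subgradient of $\Psi_v$ with second moment at most $\bar L^2$, where $\bar L=L+(d+2)\rho R$. Set $n=\lceil(6\bar LR/\gamma)^2\rceil$.

**Optimization.** Averaged projected stochastic subgradient descent, with $n$ steps of size $R/(\bar L\sqrt n)$, has expected error at most $\bar LR/\sqrt n\le\gamma/6$. Its error is at most $\gamma/3$ with probability at least $1/2$. Run it $b=\lceil\log_2(2/\zeta)\rceil$ times, with outputs $x_1,\dots,x_b$. With probability at least $1-\zeta/2$, some output has error at most $\gamma/3$.

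**Value differences.** The restriction of $f$ to a segment is Lipschitz. By (O), its derivative equals the corresponding component of $\bar G$ at every interior point of differentiability. So for $t$ uniform on $[0,1]$,
$$
\langle G(\hat x+t(x_i-\hat x),\xi),\,x_i-\hat x\rangle
$$
has mean $f(x_i)-f(\hat x)$ and second moment at most $L^2R^2$. By Chebyshev's inequality, an average of $n$ copies has error at most $\gamma/3$ with probability at least $3/4$.

Let $\widehat D_i$ be the median of $O(\log(2b/\zeta))$ such averages. By Hoeffding's inequality and a union bound, all $\widehat D_i$ have error at most $\gamma/3$ with probability at least $1-\zeta/2$.

**Selection.** Return the pair minimizing $\widehat D_i+\frac\rho2\|x_i-v\|^2$. On the two events above, it satisfies (2). The cost is $O(n\log^2(2/\zeta))$. In every use, $\gamma\ge\varepsilon/(8d)$ and $\log(1/\zeta)=O(N+\log(1/\delta))$.

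With an exact oracle, $n$ steps of the center-of-gravity method give error at most $\bar LR(1-1/e)^{n/d}$ (Bubeck, 2015, Theorem 2.1). The value difference is observed directly. ∎

### A.2 Proof of Lemma 2

Fix $x_0\in X$. For large $r$, the set $\{\mathsf r_h\le r\}$ contains the ball around $x_0$ of squared radius $r^2-2h(x_0)/\rho$. Letting $r\to\infty$ gives $W[h]\ge1$. If $h\ge\lambda h'$ with $\lambda\le1$, then $\mathsf r_h\ge\sqrt\lambda\,\mathsf r_{h'}$. This proves part 1.

For part 2, use
$$
\min_{x\in\mathbb R^d}\big\{\rho^{-1}(x-c)^\top H(x-c)+\|x-v\|^2\big\}
=(v-c)^\top(I+\rho H^{-1})^{-1}(v-c).
$$
It follows that $\{\mathsf r_h\le r\}$ lies in a union of ellipsoids of volumes $\mathcal D(H_i)\operatorname{vol}B(0,r)$. ∎

## B Excursion Analysis

This appendix proves Lemma 3.

### B.1 Reversibility

Let $m_k=1/\operatorname{vol}B(0,r_k)$, so that $m_{k+1}=e^{1/4}m_k$. Let $q_k(v,v')$ be the density of $\mathcal N(v,\eta^2r_k^2I)$ at $v'$. Then
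$$
m_k\,p_\downarrow\,q_k(v,v')=m_{k+1}(1-p_\downarrow)\,q_k(v',v).
$$
Let $\mathsf P$ be the transition kernel of the walk, including its holding probabilities, and let $\pi=a\,m$. The flow of $\pi$ from $(v,k)$ to $(v',k+1)$ has density
$$
w_k(v,v')=a(v,k)\,a(v',k+1)\,p_\downarrow\,m_k\,q_k(v,v'). \tag{4}
$$
The reverse flow has the same density. Hence $\mathsf P$ is reversible for the finite measure $\pi$.

An excursion starts from the normalized restriction of $\pi$ to $E_0$. The mass of that level is
$$
\pi(E_0)=(1+1/d)^d\in[2,e].
$$

### B.2 Expected length

Write $(Z_n)$ for the walk and $T=\min\{n\ge1:Z_n\in E_0\}$. Let $\mathbb P_\pi$ be the path measure started from $\pi$, which has total mass $\pi(E)$. Reversing time gives
$$
\mathbb P_\pi(Z_0\in E_0,\ T>n)=\mathbb P_\pi(Z_0,\dots,Z_{n-1}\notin E_0,\ Z_n\in E_0).
$$
The events on the right are disjoint for $n=0,1,\dots$. Summing yields $\pi(E_0)\,\mathbb ET\le\pi(E)$. Since $\pi(E_0)\ge2$, this proves part 1.

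### B.3 Crossing probability as an energy

Let $\varphi(z)$ be the probability that the walk from $z$ visits $E_N$ before $E_0$, counting time zero. Then $\varphi=0$ on $E_0$, $\varphi=1$ on $E_N$, and $\mathsf P\varphi=\varphi$ elsewhere. By reversibility,
$$
\mathcal E:=\int\varphi\,(\varphi-\mathsf P\varphi)\,d\pi
=\sum_{k=0}^{N-1}\iint\big(\varphi(v',k+1)-\varphi(v,k)\big)^2w_k(v,v')\,dv\,dv'.
$$
The first expression equals $\int_{E_N}(\varphi-\mathsf P\varphi)\,d\pi$. Invariance gives $\int_E(\varphi-\mathsf P\varphi)\,d\pi=0$. Therefore
$$
\mathcal E=\int_{E_0}\mathsf P\varphi\,d\pi=\pi(E_0)\,p_{\rm cross}, \tag{5}
$$
where $p_{\rm cross}$ is the probability that an excursion reaches level $N$.

### B.4 A random path in the cone

Let $U$ be uniform in the unit ball. Given $U$, let $\Xi$ be a standard Gaussian vector conditioned on
$$
|\langle\Xi,U\rangle|\le1,\qquad\|\Xi\|^2\le4d.
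$$
The conditioning event has probability at least $0.68-0.25>0.4$. Put $c=\sqrt{1-3\eta}$. Bernoulli's inequality gives $c^{2d}\ge1/4$. Define
$$
V_k=
\begin{cases}
y+c\,r_kU,&k\text{ even},\\
y+c\,r_kU+\eta r_k\Xi,&k\text{ odd}.
\end{cases}
$$
We have $\|cU+\eta\Xi\|^2\le c^2+2\eta+4d\eta^2=1$. So $\|V_k-y\|\le r_k$ for all $k$. In particular, $(V_k,k)\in E$ and $a(V_k,k)\ge1/2$.

We now bound the joint density of $(V_k,V_{k+1})$. Let $i$ be the even index and $j$ the odd index in $\{k,k+1\}$. The point $V_i$ determines $U$, and its density is at most
$$
c^{-d}m_i\le2e^{1/4}m_k.
$$
Moreover,
$$
V_j-V_i=\eta r_j(\Xi+bU),
\qquad
|b|=\frac{c\,|1-r_i/r_j|}\eta\le\frac{e^\eta-1}\eta\le1.14.
$$
Consequently $\|\Xi+bU\|^2\le\|\Xi\|^2+3.6$.

Given $U$, the density of $V_j$ is at most
$$
2.5\,(2\pi\eta^2r_j^2)^{-d/2}e^{-\|\Xi\|^2/2}.
$$
Since $r_j\le r_k\le e^\eta r_j$, the proposal density satisfies
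$$
q_k(V_k,V_{k+1})\ge e^{-1/4}(2\pi\eta^2r_j^2)^{-d/2}e^{-\|\Xi\|^2/2-1.8}.
$$
The ratio of these two bounds is $2.5e^{2.05}<20$. The joint density of $(V_k,V_{k+1})$ is therefore at most $52\,m_kq_k$. On its support, (4) gives $w_k\ge m_kq_k/8$. So the joint density is at most $416\,w_k$.

Along the path, $\varphi$ goes from $0$ to $1$. By Cauchy–Schwarz,
$$
1\le N\sum_{k=0}^{N-1}\mathbb E\big(\varphi(V_{k+1},k+1)-\varphi(V_k,k)\big)^2\le416N\,\mathcal E.
$$
With (5), this gives $p_{\rm cross}\ge1/(416eN)\ge1/(1200N)$ and proves part 2. ∎

## C Certification and Global Optimization

### C.1 Proof of Theorem 4

For $z\in E\setminus E_0$, let $a^-(z)$ be the probability of *accept*, and let $a^+(z)$ be the probability of *accept* or *improve*. Set $a^\pm=1$ on $E_0$. Tests use fresh randomness. Until the first *improve*, an excursion of MEX therefore agrees with an excursion of the $a^-$-walk, and also with one of the $a^+$-walk.

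**A crude cost bound.** Since $N\ge2d$, every level satisfies
$$
m(E_k)=(1+R/r_k)^d\le2^de^{N/4}\le e^N.
$$
Lemma 3(1), applied to $a^-$, gives
$$
\mathbb E[\text{number of evaluations}]\le KNe^N. \tag{6}
$$
Hence MEX terminates almost surely. Given the past, each evaluation is inaccurate with probability at most $\zeta$. The probability that any is inaccurate is at most $\zeta KNe^N=\delta/2$. An accurate evaluation with outcome *improve* has $f(x')\le f(\hat x)-\gamma$.

**Validity of the declaration.** Suppose $\hat x$ is not $\varepsilon$-minimal. Choose $y\in X$ with $f(y)\le f(\hat x)-\varepsilon$. If $\|v-y\|\le r_k$, an accurate evaluation satisfies
$$
\widehat D+\tfrac\rho2\|x'-v\|^2
\le\Psi_v(y)-f(\hat x)+2\gamma
\le-\varepsilon+\tfrac\rho2r_k^2+2\gamma.
$$
The outcome is then not *reject*. Thus $a^+(v,k)\ge1-\zeta\ge1/2$ on the cone over $y$.

The outcome *accept* requires $\widehat D>-2\gamma$. Whether or not the evaluation is accurate, it therefore requires
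$$
\tfrac\rho2r_k^2>\varepsilon-4\gamma\ge\varepsilon/2. \tag{7}
$$
This fails at level $N$. So if the $a^+$-walk reaches level $N$, the outcome *improve* has occurred. By Lemma 3(2) and independence of the excursions, MEX certifies with probability at most
$$
\Big(1-\frac1{1200N}\Big)^K\le\frac\delta2.
$$
Together with the preceding paragraph, this proves correctness.

**The instance-dependent cost.** Let $h=(f-f(\hat x))_++\varepsilon$. Consider an accurate evaluation with outcome *accept*. Both $f(x')-f(\hat x)$ and $0$ are at most $\widehat D+2\gamma$, so $h(x')\le\widehat D+2\gamma+\varepsilon$. The acceptance rule and (7) give
$$
h(x')+\tfrac\rho2\|x'-v\|^2\le\tfrac\rho2r_k^2+4\gamma\le(1+1/d)\tfrac\rho2r_k^2.
$$
Hence $a^-(v,k)\le\zeta$ unless $\mathsf r_h(v)\le\sqrt{1+1/d}\;r_k$. For every $k\ge1$,
$$
\int_{E_k}a^-\,dm\le\sqrt e\,W[h]+\zeta e^N\le3W[h].
$$
By Lemma 3(1), an excursion has expected length at most $1+\frac32NW[h]\le2NW[h]$. There are at most $K$ excursions.

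Finally, suppose $f(\hat x)-f^\star<\gamma$. No improvement by $\gamma$ exists, so the only correct output is the declaration. Also $h\ge(1-\frac1{8d})(f-f^\star+\varepsilon)$, and Lemma 2(1) gives the last claim. ∎

### C.2 Proof of Theorem 5

There are at most $8J+1$ calls, counting the initial evaluation. Since $\log(1+1/d)\ge1/(2d)$, we have $J\le N$. All calls are correct except on an event of probability at most $\delta e^{-N}$.

While they are correct, stage $j$ ends with $f(\hat x)-f^\star<\varepsilon_j$. Initially, the gap is at most $\rho R^2/2+\rho R^2/8<\varepsilon_0$. Stage $j$ starts with gap below $\varepsilon_{j-1}\le(1+1/d)\varepsilon_j$. It ends with a correct declaration or with a total decrease of at least $\varepsilon_j/d$. This proves the invariant and the correctness claim.

If all earlier calls were correct, the candidate in a stage-$j$ call satisfies
$$
(f-f(\hat x))_++\varepsilon_j
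\ge\max\{f-f^\star-\varepsilon_j/d,\ \varepsilon_j\}
\ge\frac{\max\{f-f^\star,\varepsilon\}}{1+1/d}.
$$
Write $W=W[\max\{f-f^\star,\varepsilon\}]$ and $K'=\lceil1200N\log(2/\delta')\rceil$. By Theorem 4 and Lemma 2(1), the conditional expected cost of this call is at most $2\sqrt eK'NW$.

After an earlier error, (6) bounds the conditional expected cost by $K'Ne^N$. That case has probability at most $e^{-N}$. The total expected cost is therefore $O(N^2K'W)$. Since $K'=O(N(N+\log(1/\delta)))$, the theorem follows. ∎

## D Lower Bounds

This appendix proves Theorem 6. Translate so that $x^\star=0$ and $f^\star=0$.

### D.1 Hiding a better point

Say that $x$ *reveals* $y$ if $P_x(y)>-\varepsilon$.

**Lemma 10.** *Let $\nu$ be a probability measure on $X$. Suppose that, for each $x\in X$, the set of points revealed by $x$ has $\nu$-measure at most $\beta$. Under the hypotheses of Theorem 6, $\mathbb E\tau+1\ge3/(4\beta)$.*

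*Proof.* For $y\in X$, let $f_y$ be the pointwise supremum of the constant $-\varepsilon$ and all parabolas $P_x$ for which $x$ does not reveal $y$. Then $f_y\le f$ and $f_y(y)=-\varepsilon$.

If $x$ does not reveal $y$, then $P_x\le f_y\le f$, with equality at $x$. So $(f(x),\bar G(x))$ is a valid oracle answer for $f_y$.

A valid answer exists at every other point too. The gradients of all the parabolas are bounded on $X$ by $\sup\|\bar G\|+\rho R\le L$. Take a limit of gradients along a sequence approaching the supremum, or take $0$ if the constant attains it. This vector satisfies (O). Choosing the valid vector of least norm makes the oracle measurable. Thus $f_y$ is an admissible instance.

Run the algorithm on $f$ and $f_y$ with the same random seed. Suppose the run on $f$ declares a point $\hat x$, and neither its queries nor $\hat x$ reveal $y$. The run on $f_y$ is then identical. Its declaration is wrong, because $f_y(\hat x)=f(\hat x)\ge f_y(y)+\varepsilon$. Soundness gives
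$$
\mathbb P_f(\text{a query or the declared point reveals }y)\ge\tfrac78-\tfrac18.
$$
Integrate over $\nu$. The left side becomes at most $\beta(\mathbb E\tau+1)$. ∎

### D.2 Part (a)

Let $h=f+\varepsilon$. Fix $r$ such that $Y=\{h\le\rho r^2/2\}$ is nonempty, and choose a maximal $3r$-separated set $y_1,\dots,y_n$ in $Y$. Then
$$
\{\mathsf r_h\le r\}\subseteq Y+B(0,r)\subseteq\bigcup_iB(y_i,4r).
$$
So the ratio in (1) at radius $r$ is at most $4^dn$.

If $x$ reveals $y_i$, then (O) with modulus $\rho/2$ gives
$$
\tfrac\rho4\|y_i-x\|^2\le f(y_i)-P_x(y_i)<h(y_i)\le\tfrac\rho2r^2.
$$
Since $2\sqrt2<3$, each $x$ reveals at most one $y_i$. Apply Lemma 10 with the uniform measure on these points and $\beta=1/n$. Then take the supremum over $r$. ∎

### D.3 Part (b)

Let $A=H+\rho I$ and $b=\sqrt\rho\,\ell$. Write $\|y\|_A^2=y^\top Ay$ and $\|w\|_*^2=w^\top A^{-1}w$. The ellipsoid $\{\|y\|_A\le b\}$ lies in $B(0,\ell)$.

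Let $Y\sim\mathcal N(0,\varepsilon H^{-1})$. By hypothesis, $\mathbb E\|Y\|_A^2\le b^2/32$. So $\|Y\|_A\le b/4$ with probability at least $1/2$. Let $\nu$ be the law of $Y$ conditioned on this event.

Fix $x$, and write $P_x(y)=\alpha+\langle w,y\rangle-\frac\rho2\|y\|^2$. Since $P_x\le f$,
$$
\alpha+\langle w,y\rangle\le\tfrac12\|y\|_A^2\qquad\text{whenever }\|y\|_A\le b. \tag{8}
$$

Suppose first that $\|w\|_*>b$. Taking $y=bA^{-1}w/\|w\|_*$ in (8) gives $\alpha\le b^2/2-b\|w\|_*$. On the support of $\nu$,
$$
P_x(y)\le\tfrac12b^2-\tfrac34b\|w\|_*<-\tfrac14b^2\le-\varepsilon.
$$
No such point is revealed.

Suppose instead that $\|w\|_*\le b$. Taking $y=A^{-1}w$ in (8) gives $\alpha\le-\frac12\|w\|_*^2$. Markov's inequality and a Gaussian integral give
$$
\mathbb P(P_x(Y)>-\varepsilon)
\le e\,\mathbb Ee^{P_x(Y)/\varepsilon}
=e\sqrt{\frac{\det H}{\det A}}\,\exp\frac{\alpha+\frac12\|w\|_*^2}{\varepsilon}
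\le\frac e{\mathcal D(H)}.
$$
Lemma 10 applies with $\beta=2e/\mathcal D(H)$, and $3/(8e)>1/8$. ∎

### D.4 Part (c)

Put $s^2=2(\phi+\varepsilon)/\rho$ and $\ell^2=t^2+s^2$. Let $\nu$ be uniform on $B(0,\ell)$.

Write $P_x(y)=\alpha-\frac\rho2\|y-v\|^2$. Since $P_x\le\phi$ on $B(0,t)$, we have $\alpha\le\phi+\frac\rho2(\|v\|-t)_+^2$. Every revealed $y$ therefore satisfies
$$
\|y-v\|^2<(\|v\|-t)_+^2+s^2.
$$
If $\|v\|\le t$, these points lie in a ball of radius $s$.

Otherwise, put $\lambda=t/\|v\|$. For a revealed $y\in B(0,\ell)$,
$$
\begin{aligned}
\|y-\lambda v\|^2
&=\lambda\|y-v\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|v\|^2\\
&\le\lambda\big((1-\lambda)^2\|v\|^2+s^2\big)+(1-\lambda)\big(\lambda^2\|v\|^2+s^2\big)-\lambda(1-\lambda)\|v\|^2\\
&=s^2.
\end{aligned}
$$
The revealed points again lie in a ball of radius $s$. Apply Lemma 10 with $\beta=(s/\ell)^d=(1+t^2/s^2)^{-d/2}$. ∎

## E Geometric Consequences

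### E.1 Proof of Corollary 7

Put $\kappa=1+1/d$ and $Q(x)=\frac12(x-x^\star)^\top H(x-x^\star)$. On a sufficiently small ball, $Q/\kappa\le f-f^\star\le\kappa Q$.

By Lemma 2(2), both $W[f-f^\star+\varepsilon]$ and $W[\max\{f-f^\star,\varepsilon\}]$ are at most $\mathcal D(H/\kappa)\le\sqrt e\,\mathcal D(H)$. Theorems 4 and 5 and Proposition 1 give the upper bounds. Theorem 6(b) gives
$$
\mathbb E\tau+1\ge\frac{\mathcal D(\kappa H)}8\ge\frac{\mathcal D(H)}{8\sqrt e}\ge\frac{\mathcal D(H)}{14}.\qquad∎
$$

### E.2 Proof of Corollary 8

Suppose $\mu t^p+\varepsilon\ge\rho t^2/(2\chi)$ for $0\le t\le R$. Lemma 2(2), with $H=(\rho/\chi)I$, then gives
$$
W[f-f^\star+\varepsilon]\le(1+\chi)^{d/2}.
$$
In the first row we may take $\chi=1/d$, and in the second $\chi=\rho/(2\mu)$. For $p>2$, the ratio $\rho t^2/(2(\mu t^p+\varepsilon))$ is maximal at $\mu t_*^p=2\varepsilon/(p-2)$. Its maximum is
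$$
\chi=\frac{\rho}{p\,\mu^{2/p}}\Big(\frac{p-2}{2\varepsilon}\Big)^{1-2/p},
$$
and $1-2/p=2\theta-1$. Theorem 4 and Proposition 1 give the upper bounds.

For the lower bounds, use Theorem 6(b) with $H=2\mu I$ when $p=2$. When $p>2$, use Theorem 6(c) with $t=t_*$ and $\phi=\mu t_*^p$. The required ball lies in $X$ for small $\varepsilon$. ∎

**From envelope KL to growth.** We recall the standard argument. Let $F(x)=\min_{y\in X}\{f(y)+\rho\|y-x\|^2\}$, with minimizer $\operatorname{prox}(x)$. Suppose $\|\nabla F\|\ge c(F-f^\star)^\theta$ on $X$, where $\theta<1$.

The flow $\dot x=-\nabla F(x)=2\rho(\operatorname{prox}(x)-x)$ stays in $X$ by convexity. While $F>f^\star$,
$$
\tfrac{d}{dt}(F-f^\star)^{1-\theta}\le-c(1-\theta)\|\dot x\|.
$$
The flow has finite length and converges to a stationary point, which is a minimizer by the KL inequality. If the minimizer is unique, it follows that
$$
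f(x)-f^\star\ge F(x)-f^\star\ge\big(c(1-\theta)\|x-x^\star\|\big)^{1/(1-\theta)}.
$$

### E.3 Proof of (3)

Let $c_i$ be the projection of a fixed point of $X$ onto the $i$th subspace. Let $H_i$ have eigenvalue $\varepsilon/R^2$ along that subspace and $\rho d/2$ orthogonal to it. On $X$,
$$
\max\{f-f^\star,\varepsilon\}\ge\tfrac12(f-f^\star)+\tfrac\varepsilon2\ge\min_i\tfrac12(x-c_i)^\top H_i(x-c_i).
$$
Each $\mathcal D(H_i)$ is at most $(1+2/d)^{d/2}(1+\rho R^2/\varepsilon)^{k/2}$. Apply Lemma 2(2). ∎

### E.4 Proof of Proposition 9

Translate so that $\hat x=0$, and write $\tilde f=f-\frac\lambda2\|\cdot\|^2$. The oracle $G(x,\xi)-\lambda x$ satisfies (O) for $\tilde f$ with the stated parameters.

**Part 1.** A correct declaration gives $\tilde f(y)>f(0)-\lambda\ell^2/2$ on $X$. Hence $f(y)>f(0)$ on the boundary sphere, and $f$ attains its minimum in the interior. Apply Theorem 4.

**Part 2.** Let $\Delta=f(0)-f^\star$. The growth hypothesis gives $\lambda\|x^\star\|^2\le\Delta$. Using $\frac12\|x\|^2\le\|x-x^\star\|^2+\|x^\star\|^2$, we obtain
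$$
\tilde f(x)-\tilde f(0)\ge\tfrac12(x-x^\star)^\top(H-2\lambda I)(x-x^\star)-2\Delta.
$$
Here $2\Delta<\gamma\le\varepsilon$. No improvement by $\gamma$ exists, so MEX certifies with probability at least $1-\delta$. Also, $(\tilde f-\tilde f(0))_++\varepsilon$ dominates the displayed quadratic. Lemma 2(2), with modulus $\rho+\lambda$, bounds its envelope volume by
$$
\left(\frac{\det(H+(\rho-\lambda)I)}{\det(H-2\lambda I)}\right)^{1/2}
\le\Big(1-\frac1{2d}\Big)^{-d/2}\mathcal D(H)\le\sqrt2\,\mathcal D(H).
$$
Theorem 4 gives the cost.

**Part 3.** Choose $\alpha\in(0,\pi/2)$ with $\sin^2\alpha>\mu/(\mu+\rho)$. For a unit vector $u$, define
$$
C_u=\{z:\langle z,u\rangle\le\|z\|\cos\alpha\},
\qquad
f_u(x)=\tfrac\mu2\|x\|^2-\tfrac{\mu+\rho}2\operatorname{dist}(x,C_u)^2.
$$
The function
$$
f_u(x)+\tfrac\rho2\|x\|^2=(\mu+\rho)\sup_{z\in C_u}\big\{\langle z,x\rangle-\tfrac12\|z\|^2\big\}
$$
is convex. If $z$ is a nearest point of $C_u$ to $x\in X$, then $\mu x-(\mu+\rho)(x-z)$ is a subgradient of $f_u$ of norm at most $(2\mu+\rho)\ell$. Thus $f_u$ is admissible. On $C_u$, its oracle agrees with that of $\frac\mu2\|x\|^2$.

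Outside $C_u$, we have $\operatorname{dist}(x,C_u)=\|x\|\sin(\alpha-\angle(x,u))$. This shows that $f_u$ has no interior local minimizer:

- If $f_u(x)\ne0$, rescaling $x$ decreases it, because $f_u$ is homogeneous of degree two.
- If $f_u(x)=0$ and $x\ne0$, then $0<\angle(x,u)<\alpha$, and rotating $x$ toward $u$ decreases it.
- At $x=0$, moving along $u$ decreases it.

Couple the runs as in Lemma 10. For each $u$, the test run on $\frac\mu2\|x\|^2$ must query outside $C_u$ with probability at least $3/4$. For uniform $u$, a fixed query lies outside $C_u$ with probability at most
$$
\frac{\int_0^{\sin\alpha}s^{d-2}(1-s^2)^{-1/2}\,ds}{2\int_0^1s^{d-2}(1-s^2)^{-1/2}\,ds}\le\tfrac12(\sin\alpha)^{d-1}.
$$
The inequality follows by rescaling $s$ in the numerator. Hence $\mathbb E\tau\ge\frac32(\sin\alpha)^{1-d}$. Letting $\sin^2\alpha$ decrease to $\mu/(\mu+\rho)$ completes the proof. ∎
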